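\documentclass[a4paper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\allowdisplaybreaks

\title{\LARGE\bf How many options can a biased network sustain?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multipolar opinion model of Bakovi\'c, Ohlin, Como and Tegling, agents on a connected undirected graph divide their support among competing options and weigh what they hear by fixed biases. We ask which options can survive together when the graph and the audience of each option (the agents with nonzero bias toward it) are given. Assuming that every agent shares an option with some neighbor, we answer this exactly. A set of options is the support of an asymptotically stable fixed point, for some biases, if and only if two conditions hold. Every agent shares one of these options with a neighbor, and each option can be given its own edge inside its audience so that every component of the chosen edges is a tree or has a single cycle, of odd length. In that case, an open set of biases drives all interior initial states to a polarized state with exactly these options. With positive biases and enough options, $n$ agents can therefore sustain $n$ options, or $n-1$ if the graph is bipartite. On a path, this maximum is attained at a locally stable fixed point even when all agents but one have the same bias. The upper bounds concern fixed points only.
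\end{abstract}

\section{Introduction}

News outlets, parties and products compete for a limited amount of attention, and they keep their share only as long as people talk about them. The number of alternatives that stay in circulation should thus depend on who talks to whom, and on who is receptive to what.

Bakovi\'c, Ohlin, Como and Tegling~\cite{BOCT} proposed a model in which this dependence can be studied. An agent adds the opinions of its neighbors to its own, after weighting each option by a personal bias, and then renormalizes. Biases may be zero. In their analysis of two agents and two options, coexistence requires an exact tie between two products of biases. In their simulation of 500 agents, two bias vectors produce at most two poles. This raises a question that they do not consider: how multipolar can a given network be, and which sets of options can it sustain?

The bias of an agent acts only on what its neighbors say, so an option needs two adjacent receptive agents to reproduce itself. One might conclude that $n$ agents sustain at most $n/2$ options. One might also expect at most one option for each distinct bias vector. Both guesses are wrong. Options occupy edges, these edges may overlap, and the permitted overlaps depend on the parity of the cycles that they form.

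\subsection{Related work}

The paper~\cite{BOCT} derives the fixed point equation, shows that a set of options ranked last by everybody is rejected, and classifies the fixed points for two agents and two options (Propositions 3, 6 and 8 there).

For positive biases, the fixed point equation is also that of haploid selection with migration in population genetics, with agents as demes and options as alleles. See~\cite{Burger} for a survey, and~\cite{Campbell} for global convergence with two alleles. The closest earlier results bound the number of alleles at a generic equilibrium by the number of demes. They are due to Strobeck~\cite{Strobeck} for a well-mixed haploid population, and to Nagylaki and Lou~\cite{NL} for arbitrary migration without dominance. Thus the upper bound $n$ is not new, and our exclusion argument refines the dimension count behind such bounds, found in Levin's work~\cite{Levin}. What we add is the exact criterion for every graph and every family of audiences satisfying the assumption above, together with a globally attracting realization. The usual way of making many types coexist is to let the demes be nearly isolated~\cite{KM}. It is unavailable here, since the graph has no self-loops.

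Related combinatorial conditions appear in the assembly rules for Lotka--Volterra food webs~\cite{HMS} and in the study of zero patterns of stable matrices~\cite{Belabbas}. When every audience is a single edge, the model is a version with inertia of proportional response dynamics~\cite{WZ}. Our convergence proof uses two standard methods, average Lyapunov functions~\cite{GH} and perturbation of a globally stable state~\cite{SW}.

\subsection{Contributions and paper outline}

Section~\ref{sec:model} recalls the model and states the standing assumption that every agent shares an option with a neighbor. Section~\ref{sec:analysis} proves an exclusion principle for fixed points and a matching construction. Together they give the main result, Theorem~\ref{thm:main}, and a min--max formula for the largest number of options at a stable fixed point. Theorem~\ref{thm:path} then shows that one dissenting agent suffices to reach this number on a path, with local stability. Section~\ref{sec:examples} works out small instances, and Section~\ref{sec:conclusions} lists what remains open.

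\section{The Model}\label{sec:model}

\subsection{Notation and Preliminaries}

Let $\cG=(\cV,\cE)$ be a connected simple graph with $n\ge2$ agents, neighborhoods $\cN_i$, degrees $d_i$ and adjacency matrix $A$. The options form the set $\cK=\{1,\dots,k\}$. The spectral radius is denoted by $\rho$. A fixed point is \emph{linearly stable} if the Jacobian there has spectral radius below one.

Associate with an edge $\{i,j\}$ the vector in $\mathbb R^n$ with ones in positions $i,j$ and zeros elsewhere. A vector $\mathbf v$ is orthogonal to it when $v_i=-v_j$. Hence the vectors of an edge set $\mathcal F$ span a space of dimension
\begin{equation}\label{eq:rank}
n-\#\{\text{bipartite components of }(\cV,\mathcal F)\},
\end{equation}
where isolated vertices count as bipartite components. In particular, they are linearly independent exactly when each component is a tree or has a single cycle, of odd length.

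We use three classical theorems.

\emph{Rado's theorem}~\cite{Rado,Schrijver}. Let $X_1,\dots,X_k$ be finite sets of vectors. The largest number of them from which linearly independent representatives can be chosen is
\[
\min_{\cI\subseteq\cK}\Big(k-|\cI|+\dim\operatorname{span}\bigcup_{\ell\in\cI}X_\ell\Big).
\]

\emph{Horn's theorem}~\cite{Horn}. Let $B_0\subset B_1\subset X$ be nonempty convex subsets of a Euclidean space, with $B_0$ and $X$ compact and $B_1$ open in $X$. If $\Phi:X\to X$ is continuous and, for some $m\ge1$, $\Phi^t(B_1)\subset B_0$ for $m\le t\le 2m-1$, then $\Phi$ has a fixed point in $B_0$.

\emph{The Fisher--Fuller theorem}~\cite{FF}. If a real square matrix $K$ has positive leading principal minors, then for some positive diagonal matrix $D$ all eigenvalues of $DK$ are positive.

\subsection{Model Setup}

Agent $i$ has an opinion $\mathbf x^i$ in the simplex $\Delta^{k-1}$ of probability vectors and a bias $\mathbf r^i\in\mathbb R^k_{\ge0}$. On the state space $\cX=(\Delta^{k-1})^n$, the update of~\cite{BOCT} reads
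\begin{equation}\label{eq:update}
\begin{aligned}
(x^i_\ell)^+&=\frac{x^i_\ell+r^i_\ell\sum_{j\in\cN_i}x^j_\ell}{1+\lambda_i},\\
\lambda_i&=\sum_{\ell\in\cK}r^i_\ell\sum_{j\in\cN_i}x^j_\ell .
\end{aligned}
\end{equation}
Its fixed points are the solutions of
\begin{equation}\label{eq:fixed}
\lambda_i x^i_\ell=r^i_\ell\sum_{j\in\cN_i}x^j_\ell .
\end{equation}
We call a fixed point \emph{active} if $\lambda_i>0$ for all $i$. The \emph{support} of a state is the set of options to which some agent gives a positive share. A trajectory is \emph{interior} if all its initial shares are positive. They then remain positive.

\begin{definition}
Fix for each option $\ell$ an \emph{audience} $\cS_\ell\subseteq\cV$. Biases are \emph{admissible} if $r^i_\ell>0$ exactly when $i\in\cS_\ell$. Let $\cE_\ell$ be the set of edges with both ends in $\cS_\ell$. For $\cI\subseteq\cK$, let $\cE_\cI=\bigcup_{\ell\in\cI}\cE_\ell$, and let $\nu(\cI)$ be the number~\eqref{eq:rank} for $\mathcal F=\cE_\cI$.
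\end{definition}

Open sets and null sets of admissible biases refer to the orthant formed by their positive entries. Audiences need not induce connected subgraphs.

\begin{definition}
A set $\cJ\subseteq\cK$ is \emph{covering} if every agent lies on an edge of $\cE_\cJ$. It can be \emph{anchored} if there are distinct edges $e_\ell\in\cE_\ell$, $\ell\in\cJ$, such that each component of the graph that they form is a tree or has a single cycle, of odd length.
\end{definition}

By Rado's theorem, $\cJ$ can be anchored if and only if
\begin{equation}\label{eq:hall}
|\cI|\le\nu(\cI)\qquad\text{for all }\cI\subseteq\cJ .
\end{equation}

\emph{Standing assumption.} The set $\cK$ is covering.

\begin{remark}
The assumption always holds for positive biases. Without it, an agent may stop listening and retain part of its initial opinion forever, as in the example with biases $[1\;0]^\top$ and $[0\;1]^\top$ in~\cite{BOCT}.
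\end{remark}

\begin{lemma}\label{lem:active}
For admissible biases and any interior trajectory, no $\lambda_i(t)$ tends to zero. Consequently $x^i_\ell(t)\to0$ whenever $i\notin\cS_\ell$, and the limit of the trajectory, if it exists, is an active fixed point.
\end{lemma}

\begin{proof}
Choose $\ell$ and $j$ with $\{i,j\}\in\cE_\ell$. Since $\lambda_j$ is bounded, $x^j_\ell(t+1)\ge a\,x^i_\ell(t)$ for some $a>0$. Thus
\[
x^i_\ell(t+2)\ge\frac{(1+\lambda_i(t))^{-1}+a\,r^i_\ell}{1+\lambda_i(t+1)}\,x^i_\ell(t).
\]
If $\lambda_i(t)\to0$, then $x^i_\ell$ grows without bound, which is impossible. Hence $\prod_t(1+\lambda_i(t))=\infty$. A share of agent $i$ with zero bias is divided by $1+\lambda_i(t)$ at each step, so it tends to zero.
\end{proof}

\section{Analysis}\label{sec:analysis}

We first show that anchoring is necessary. We then study an odd cycle in isolation and use it as a building block in the converse.

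\subsection{Exclusion at fixed points}

\begin{proposition}\label{prop:exclusion}
The support of every active fixed point is covering. Moreover:
\begin{itemize}
\item[$(i)$] outside a null set of admissible biases, the support of every active fixed point can be anchored;
\item[$(ii)$] for all admissible biases, every asymptotically stable fixed point is active and its support can be anchored.
\end{itemize}
\end{proposition}

\begin{proof}
At an active fixed point, \eqref{eq:fixed} gives $x^j_\ell=0$ for $j\notin\cS_\ell$. Since $\lambda_i>0$, agent $i$ has a neighbor $j$ with $r^i_\ell x^j_\ell>0$ for some $\ell$. Then $\{i,j\}\in\cE_\ell$, so the support is covering.

$(i)$ Suppose that the support contains a set $\cI$ with $|\cI|>\nu(\cI)$. For $\ell\in\cI$, choose a component $U_\ell$ of $(\cS_\ell,\cE_\ell)$ on which $(x^i_\ell)_i$ is not identically zero. By~\eqref{eq:fixed}, $U_\ell$ has an edge, and this vector is a nonnegative eigenvector, with eigenvalue one, of the irreducible matrix $(r^i_\ell A_{ij}/\lambda_i)_{i,j\in U_\ell}$. That matrix is similar to
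\[
M_\ell=\Big(A_{ij}\sqrt{r^i_\ell r^j_\ell/(\lambda_i\lambda_j)}\Big)_{i,j\in U_\ell}.
\]
By the Perron--Frobenius theorem,
\begin{equation}\label{eq:perron}
\rho(M_\ell)=1\qquad(\ell\in\cI).
\end{equation}
These matrices depend on the $\lambda_i$ only through
\[
\mathbf w=(\log\lambda_i+\log\lambda_j)_{\{i,j\}\in\cE_\cI},
\]
which lies in a linear space $W$ of dimension $\nu(\cI)$.

There are finitely many choices of $\cI$ and $(U_\ell)$. It suffices to show, for each choice, that the biases for which~\eqref{eq:perron} has a solution $\mathbf w\in W$ form a null set. This set is $\sigma$-compact, hence measurable. Fix any biases, and multiply those toward option $\ell$ by $e^{\sigma_\ell}$, for $\ell\in\cI$. Then~\eqref{eq:perron} becomes $\sigma_\ell=-\log\rho(M_\ell(\mathbf w))$. So $(\sigma_\ell)$ must lie in the image of a locally Lipschitz map $W\to\mathbb R^{\cI}$. This image is null because $\dim W<|\cI|$. Fubini's theorem, in logarithmic coordinates, proves $(i)$.

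$(ii)$ An asymptotically stable fixed point $\mathbf x^*$ is the limit of an interior trajectory, so it is active. Let $\cJ$ be its support, and let $\Phi$ be the map~\eqref{eq:update}. Choose an open ball $B_1$ of $\cX$ around $\mathbf x^*$ whose closure is attracted uniformly, and on which all shares that are positive at $\mathbf x^*$ stay positive. Let $B_0$ be the closed ball of half the radius. For some $m$, the sets $\Phi^t(\overline{B_1})$, $m\le t\le2m-1$, lie in the ball of a quarter of the radius. They therefore lie in $B_0$ for all nearby admissible biases. By Horn's theorem, all these biases have a fixed point in $B_0$. It is active, and its support contains $\cJ$. Now $(i)$ shows that $\cJ$ satisfies~\eqref{eq:hall}.
\end{proof}

\subsection{Dynamics on an odd cycle}

Consider a cycle of odd length $p$, with indices modulo $p$, and fix $b\in(0,1)$. Agent $i$ has bias $1/b$ toward option $i$, bias $b$ toward option $i-1$, and no others. It gives these options the shares $1-s_i$ and $s_i$. Put
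\begin{align*}
m_i&=1-s_i+s_{i+1}/b,\\
Z_i&=m_i+b\,m_{i-1}=1+s_{i+1}/b+b(1-s_{i-1}).
\end{align*}
On $[0,1]^p$, the update~\eqref{eq:update} becomes
\begin{equation}\label{eq:ring}
s_i^+=b\,m_{i-1}/Z_i .
\end{equation}
It follows that
\begin{equation}\label{eq:growth}
m_i^+=e^{\varphi_i}m_i,\qquad \varphi_i=\log\big(Z_i^{-1}+Z_{i+1}^{-1}\big).
\end{equation}
Let $\Pi=\prod_i m_i$ and $\varphi=\sum_i\varphi_i$. The product $\Pi$ vanishes exactly when an option is absent.

\begin{lemma}\label{lem:ring}
The map~\eqref{eq:ring} has the following properties.
\begin{itemize}
\item[$(i)$] The point $s_i\equiv b/(1+b)$ is a linearly stable fixed point, and it attracts every state with $\Pi>0$.
\item[$(ii)$] There are $N\ge1$ and $\eta,\Pi_0>0$ such that $\sum_{t<N}\varphi(\mathbf s(t))\ge2\eta$ whenever $\Pi(\mathbf s(0))\le\Pi_0$.
\end{itemize}
\end{lemma}

\begin{proof}
$(i)$ The point is fixed, with $Z_i=2$. The Jacobian is circulant, with eigenvalues
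\[
\frac12\Big(1-\frac{\zeta+b\,\zeta^{-1}}{1+b}\Big),\qquad\zeta^p=1 .
\]
Their modulus is below one unless $\zeta=-1$, which does not occur for odd $p$.

If $\Pi>0$, then $\mathbf s\in(0,1)^p$ after one step. There, let
\[
V(\mathbf s)=\max_i\Big|\log\frac{s_i}{b(1-s_i)}\Big| .
\]
The sublevel sets of $V$ are the cubes $[\alpha,\beta]^p$ with $\frac{\alpha}{1-\alpha}\frac{\beta}{1-\beta}=b^2$. The number $s_i^+$ is a convex combination, with positive weights, of $s_i$ and the number $F_i$ defined by
\[
\frac{F_i}{1-F_i}=\frac{b^2(1-s_{i-1})}{s_{i+1}} .
\]
On such a cube $F_i\in[\alpha,\beta]$, so $V$ does not increase. If $\alpha<\beta$, then $s_i^+$ is an endpoint of $[\alpha,\beta]$ only if $s_i$ is that endpoint and $s_{i\pm1}$ are the other one. If $V$ kept a positive value for $p$ steps, the initial state would therefore alternate between $\alpha$ and $\beta$ around the cycle. This is impossible, so LaSalle's principle gives $V\to0$.

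$(ii)$ Let $\mu$ be an ergodic invariant probability measure on the compact invariant set $\{\Pi=0\}$. By~\eqref{eq:growth}, the set $O=\{i:m_i=0\}$ is almost surely constant. It is nonempty, and it is not the whole cycle because $Z_i\ge1$.

For $i\notin O$, Poincar\'e recurrence and Birkhoff's theorem applied to~\eqref{eq:growth} give $\int\varphi_i\,d\mu=0$. For $i\in O$ we have $s_i=1$ and $s_{i+1}=0$, so
\[
Z_i\le1+b,\qquad Z_{i+1}=1+s_{i+2}/b\le1+1/b .
\]
Hence $\varphi_i\ge0$, strictly if $s_{i+2}<1$. Since $p$ is odd, some $i\in O$ has $i+2\notin O$. Then $s_{i+2}^+<1$ almost surely, and by invariance $s_{i+2}<1$ almost surely. Thus $\int\varphi\,d\mu>0$. By ergodic decomposition, this holds for every invariant probability measure on $\{\Pi=0\}$.

For some $N$, the sum $\sum_{t<N}\varphi(\mathbf s(t))$ is therefore positive on all of $\{\Pi=0\}$. Otherwise, empirical measures of longer and longer orbit segments would accumulate at an invariant measure with $\int\varphi\,d\mu\le0$. Continuity and compactness now give $\eta$ and $\Pi_0$.
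\end{proof}

\subsection{Globally attracting multipolar states}

We next decide which option each agent is to adopt. Let $c:\cV\to\cJ$ be onto, with $i\in\cS_{c(i)}$ for all $i$. We call $c(i)$ the \emph{color} of $i$, and write $i\to j$ if $j\in\cN_i\cap\cS_{c(i)}$.

\begin{definition}
A \emph{scheme} for $\cJ$ consists of such a coloring and a possibly empty family of disjoint oriented odd cycles of $\cG$, called \emph{rings}, with two properties.
\begin{itemize}
\item[(a)] An agent $i$ on a ring is the only agent of its color, and $i\to i+1$, where $i+1$ is its successor on the ring.
\item[(b)] From every agent, a directed path leads to the \emph{core}, which consists of the ring agents and the agents with a neighbor of their own color.
\end{itemize}
The \emph{depth} $g_i$ is the length of a shortest such path from $i$.
\end{definition}

\begin{lemma}\label{lem:scheme}
A covering set $\cJ$ that can be anchored has a scheme.
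\end{lemma}

\begin{proof}
Give the anchoring edge $e_\ell$ the color $\ell$. In each tree component, choose a root edge and give its color to both ends. In each other component, orient the cycle, declare it a ring, and give each of its agents the color of the outgoing edge. Every remaining agent of a component takes the color of the first edge on its way to the root edge or ring. All colors are now used.

While some agent $i$ is uncolored, choose $\ell\in\cJ$ and $\{i,j\}\in\cE_\ell$. Give color $\ell$ to $i$, and also to $j$ if $j$ is uncolored. At the end, all requirements hold except possibly the uniqueness of ring colors.

If a ring agent $i$ shares its color with another agent, give $i$ the color of its predecessor and remove the cycle from the family of rings. The coloring is still onto, and $i$ is still in the core. An agent that leaves the core either lies on this cycle or is a neighbor of $i$ with the old color of $i$. In both cases it has a directed path to $i$, so (b) persists. Each such step removes a ring, and the process ends in a scheme.
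\end{proof}

\begin{proposition}\label{prop:construction}
Given a scheme for $\cJ$ and $\varepsilon\in(0,1)$, there is a nonempty open set of admissible biases for each of which all interior trajectories converge to one linearly stable fixed point. Its support is $\cJ$, and $x^i_{c(i)}>1-\varepsilon$ for all $i$.
\end{proposition}

\begin{proof}
Call the pair $(i,\ell)$ \emph{main} if $\ell=c(i)$, or if $i$ is on a ring and $\ell=c(i-1)$. Call the other pairs with $i\in\cS_\ell$ \emph{minor}. Fix $0<b<\varepsilon$. For small $\delta>0$, define
\begin{equation}\label{eq:biases}
\hat r^i_\ell=\begin{cases}
1/b,& i\text{ on a ring},\ \ell=c(i),\\
b,& i\text{ on a ring},\ \ell=c(i-1),\\
\delta^{-g_i},& i\text{ not on a ring},\ \ell=c(i),\\
\delta^{g_i+1},&(i,\ell)\text{ minor}.
\end{cases}
\end{equation}
The open set consists of the admissible biases $r^i_\ell=\omega^i_\ell\hat r^i_\ell$ with $|\omega^i_\ell-1|<\delta$. We will use the following consequence of the definition of a scheme:
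\begin{itemize}
\item[$(*)$] If $g_i\ge1$ and $i\to j$, then $(j,c(i))$ is minor and $g_j\ge g_i-1$. Equality holds for at least one such $j$.
\end{itemize}
Fix an interior trajectory. Below, $C$ denotes positive constants that may change from line to line. Neither they nor the required smallness of $\delta$ depend on $\omega$ or on the trajectory, and $C$ does not depend on $\delta$.

\emph{Step 1: main options take over.}
Fix $i$, and let $u_i$ be the sum of its main shares. For each main pair $(i,\ell)$ there is a neighbor $j$ with $\hat r^i_\ell\hat r^j_\ell=1$ and $g_j\le g_i$. It is a ring neighbor, a neighbor of the same color, or an agent of depth $g_i-1$ from $(*)$. Since $1+\lambda_j\le C\delta^{-g_j}$, the update of $j$ gives
\[
r^i_\ell x^j_\ell(t)\ge\gamma\,x^i_\ell(t-1),\qquad\gamma=\delta^{g_i}/C .
\]
Minor pairs contribute at most $\theta=C\delta^{g_i+1}$ to $\lambda_i$. Hence
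\[
u_i(t+1)\ge\frac{u_i(t)+\gamma u_i(t-1)}{1+\theta+\gamma u_i(t-1)} .
\]
The right side increases in both arguments. On the diagonal it is $f(w)=(1+\gamma)w/(1+\theta+\gamma w)$. For $0<w<1-\theta/\gamma$, the iterates $f^t(w)$ increase to $1-\theta/\gamma$. Choose such a $w$ below $u_i(0)$ and $u_i(1)$. By induction, $u_i(2t)$ and $u_i(2t+1)$ are at least $f^t(w)$. Therefore
\begin{equation}\label{eq:pure}
\liminf u_i\ge1-C\delta,\qquad\liminf\lambda_i\ge\delta^{g_i}/C .
\end{equation}

\emph{Step 2: the size of minor shares.}
For a minor pair, put $y^j_\ell=x^j_\ell/\delta^{g_j+1}$. Then
\begin{equation}\label{eq:y}
(y^j_\ell)^+=\frac{y^j_\ell+\omega^j_\ell\sum_{i\in\cN_j}x^i_\ell}{1+\lambda_j}.
\end{equation}
Write $\underline\lambda_j$ and $\overline\lambda_j$ for the lower and upper limits of $\lambda_j(t)$. By~\eqref{eq:y}, $\limsup y^j_\ell\le C/\underline\lambda_j$. If $j$ has a neighbor of color $\ell$ that is not on a ring, then~\eqref{eq:pure} also gives $\liminf y^j_\ell\ge1/(C\overline\lambda_j)$.

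Let $L_g$ be the maximum of $\overline\lambda_i$ and $1/\underline\lambda_i$ over agents of depth $g$, and let $L=\max_gL_g$. By~\eqref{eq:pure}, $L$ is finite and $L_0\le C$. For an agent $i$ of depth $g\ge1$, Lemma~\ref{lem:active} and $(*)$ give
\[
\overline\lambda_i\le C+C\sum_{j:\,i\to j}\frac{\delta^{g_j+1-g}}{\underline\lambda_j}\le C(1+L_{g-1}+\delta L).
\]
Using one $j$ of depth $g-1$ with $i\to j$, we also get $1/\underline\lambda_i\le CL_{g-1}$. Induction over the at most $n$ depths yields $L\le C(1+\delta L)$. For small $\delta$, this gives
\begin{equation}\label{eq:bounded}
L\le C,\qquad\limsup y^j_\ell\le C .
\end{equation}

\emph{Step 3: ring options persist.}
On a ring, put $s_i=x^i_{c(i-1)}/u_i$, and define $m_i,Z_i,\varphi_i,\Pi$ from $\mathbf s$ as before. The color $c(i)$ is main only for $i$ and $i+1$. By~\eqref{eq:pure}, all shares that are not main are eventually at most $C\delta$. From then on, $|1+\lambda_i-Z_i|\le C\delta$, and each step of $\mathbf s$ differs from~\eqref{eq:ring} by at most $C\delta$.

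The quantity $\tilde m_i=x^i_{c(i)}+x^{i+1}_{c(i)}/b$ then lies between $(1-C\delta)m_i$ and $m_i$. Dropping the contributions of all other agents from the numerators in~\eqref{eq:update}, we find
\[
\tilde m_i^+\ge(1-\delta)\,\tilde m_i\Big(\frac1{1+\lambda_i}+\frac1{1+\lambda_{i+1}}\Big).
\]
Hence $\Pi^+\ge(1-C\delta)e^{\varphi}\Pi$. For small $\delta$ and large $t$, Lemma~\ref{lem:ring}$(ii)$ and uniform continuity give $\Pi(t+N)\ge e^\eta\Pi(t)$ whenever $\Pi(t)\le\Pi_0$. Also, $\Pi$ is positive and $\Pi^+\ge\Pi/C$. It follows that on every ring
\begin{equation}\label{eq:persist}
\liminf\Pi\ge1/C .
\end{equation}

\emph{Step 4: the limit $\delta=0$.}
Use $(\mathbf s,\mathbf y)$ as coordinates on the invariant face of $\cX$ where $x^i_\ell=0$ for $i\notin\cS_\ell$. By Lemma~\ref{lem:active}, \eqref{eq:bounded} and~\eqref{eq:persist}, the limit set $\Omega$ of the trajectory lies in this face, inside the compact set $Q$ given by
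\[
0\le s_i\le1,\quad 0\le y^j_\ell\le C,\quad\Pi\ge1/C\text{ on each ring}.
\]
The set $Q$ does not depend on $\delta$.

By $(*)$, no negative power of $\delta$ appears in the update in these coordinates. It is a rational function of $(\mathbf s,\mathbf y,\delta,\omega)$, smooth near each point with $0\le s_i\le1$, $\mathbf y\ge0$, $\delta=0$ and $\omega\equiv1$. Let $\Phi_0$ be the map at $\delta=0$, $\omega\equiv1$. Under $\Phi_0$, each ring follows~\eqref{eq:ring}, and
\[
(y^j_\ell)^+=\frac{y^j_\ell+h^j_\ell(\mathbf s)}{1+\lambda_j},
\]
where $h^j_\ell$ is the sum of the main shares of option $\ell$ among the neighbors of $j$. On a ring, $\lambda_j=Z_j-1$. For other core agents, $\lambda_j$ is the number of neighbors of the same color. For $g_i\ge1$,
\[
\lambda_i=\sum_{j:\ i\to j,\ g_j=g_i-1}y^j_{c(i)},
\]
and $h^j_{c(i)}\ge1$ for each term of this nonempty sum.

Start $\Phi_0$ anywhere in $Q$. By Lemma~\ref{lem:ring}$(i)$, $\mathbf s$ converges. By induction on the depth, each $\lambda_j$ has a positive limit, and $y^j_\ell$ tends to the limit of $h^j_\ell/\lambda_j$. These limits do not depend on the starting point. Order the variables by listing $\mathbf s$ first and then $\mathbf y$ by depth. The Jacobian at the limit is then block triangular. Its diagonal blocks are the ring Jacobians and the numbers $1/(1+\lambda_j)$. So $\Phi_0$ has a linearly stable fixed point that attracts all of $Q$.

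\emph{Step 5: small positive $\delta$.}
In a suitable norm, the derivative of $\Phi_0$ has norm below one on a closed ball $B$ around this fixed point. By compactness, some iterate of $\Phi_0$ maps $Q$ into the interior of $B$. For small $\delta$, the actual update $\Phi$ is therefore a contraction of $B$ into itself, and the same iterate of $\Phi$ maps $Q$ into $B$. Since $\Phi(\Omega)=\Omega\subset Q$, the set $\Omega$ consists of the unique fixed point of $\Phi$ in $B$.

This point is linearly stable within the face. The transverse eigenvalues are the numbers $1/(1+\lambda_i)<1$, so it is linearly stable in $\cX$. As $\delta\to0$, its share $x^i_{c(i)}$ tends to $1$ or to $1/(1+b)$, and both exceed $1-\varepsilon$. Finally, an option $\ell\notin\cJ$ has all biases at most $2\delta$. Then~\eqref{eq:fixed} and~\eqref{eq:bounded} give $\max_ix^i_\ell\le C\delta\max_ix^i_\ell$, so this option is absent.
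\end{proof}

\begin{remark}
If all audiences equal $\cV$, any coloring in which two adjacent agents agree is a scheme without rings. Every such assignment of options to agents is thus, up to $\varepsilon$, the limit of all interior trajectories for suitable positive biases.
\end{remark}

\subsection{The sets of options that can coexist}

Call a state \emph{$\varepsilon$-polarized} if every agent gives more than $1-\varepsilon$ to one option, and every option in the support receives such a share from some agent.

\begin{theorem}\label{thm:main}
Let the graph and the audiences be given, with $\cK$ covering. For $\cJ\subseteq\cK$, the following are equivalent.
\begin{itemize}
\item[$(i)$] $\cJ$ is covering and can be anchored.
\item[$(ii)$] For some admissible biases, $\cJ$ is the support of an asymptotically stable fixed point.
\item[$(iii)$] The admissible biases for which some interior trajectory converges to a state with support $\cJ$ do not form a null set.
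\item[$(iv)$] For each $\varepsilon\in(0,1)$ there is a nonempty open set of admissible biases for each of which all interior trajectories converge to one linearly stable, $\varepsilon$-polarized fixed point with support $\cJ$.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:scheme} and Proposition~\ref{prop:construction} show that $(i)$ implies $(iv)$, which implies $(ii)$ and $(iii)$. Each of these implies $(i)$, by Lemma~\ref{lem:active} and Proposition~\ref{prop:exclusion}.
\end{proof}

\begin{corollary}\label{cor:count}
If $\cK$ is covering, the largest number of options at an asymptotically stable fixed point, over all admissible biases, is
\[
\min_{\cI\subseteq\cK}\big(k-|\cI|+\nu(\cI)\big).
\]
It can be computed in polynomial time. For positive biases, it equals $\min(k,n-1)$ if $\cG$ is bipartite and $\min(k,n)$ otherwise.
\end{corollary}

\begin{proof}
By Rado's theorem, the formula gives the size of a largest set $\cJ$ that can be anchored. Such a set can be found by matroid intersection~\cite{Schrijver}. It remains to see that it is covering. If agent $i$ lay on no edge of $\cE_\cJ$, it would lie on an edge of $\cE_\ell$ for some $\ell\notin\cJ$. The vector of that edge is independent of those that anchor $\cJ$, because they all vanish in position $i$. This contradicts maximality. For positive biases, $\cE_\cI=\cE$ for every nonempty $\cI$, and the last claim follows from~\eqref{eq:rank}.
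\end{proof}

\subsection{A single dissenting agent}

The construction~\eqref{eq:biases} uses at least as many different bias vectors as there are surviving options. On a path, two vectors are enough to reach the maximum in Corollary~\ref{cor:count}. The fixed point obtained here lies near a consensus, and we prove only local stability.

\begin{theorem}\label{thm:path}
Let $\cG$ be the path $1,2,\dots,n$ with $n\ge3$, and let $k=n-1$. There are positive biases, arbitrarily close to one, with $\mathbf r^1=\dots=\mathbf r^{n-1}$, for which~\eqref{eq:update} has a linearly stable fixed point with all $n-1$ options present.
\end{theorem}

\begin{proof}
Let $P_{ij}=A_{ij}/d_i$ and $q=n-2$. Choose $0<\kappa_1<\dots<\kappa_q$, and put
\[
\psi_\ell(i)=\cosh(\kappa_\ell(i-1)),\qquad f_\ell=\psi_\ell-P\psi_\ell .
\]
Then $(P\psi_\ell)(i)=\cosh(\kappa_\ell)\psi_\ell(i)$ for all $i<n$. Set $r^i_k=1$ and
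\begin{equation}\label{eq:pathbias}
r^i_\ell=(1+\delta\sigma_\ell)\frac{\psi_\ell(i)}{(P\psi_\ell)(i)}\qquad(\ell\le q),
\end{equation}
with $\sigma_\ell$ to be chosen. Agents $1,\dots,n-1$ have the same bias. All biases are close to one if first the $\kappa_\ell$ and then $\delta$ are taken small.

\emph{Reduction.} Eliminate option $k$, and write $x^i_\ell=\delta v_\ell(i)$ for $\ell\le q$. The update is smooth in $(v,\delta)$. At $\delta=0$ it is linear and acts on each $v_\ell$ by a primitive nonnegative matrix. That matrix has Perron root one, with right eigenvector $\psi_\ell$ and left eigenvector $w_\ell(i)=(1+d_i)(P\psi_\ell)(i)$. If $v_\ell=a_\ell\psi_\ell$ for all $\ell$, then $\lambda_i=d_i(1+\delta\sum_ma_mf_m(i))+O(\delta^2)$, so $v_\ell^+(i)-v_\ell(i)$ equals
\[
\frac{\delta\,d_i\,a_\ell\psi_\ell(i)}{1+d_i}\Big(\sigma_\ell-\sum_ma_mf_m(i)\Big)+O(\delta^2).
\]
In general, write $v_\ell=a_\ell\psi_\ell+z_\ell$ with $w_\ell^\top z_\ell=0$. The update takes the form
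\begin{equation}\label{eq:slow}
\begin{aligned}
\mathbf a^+&=\mathbf a+\delta\,G(\mathbf a,\mathbf z,\delta),\\
\mathbf z^+&=M\mathbf z+\delta\,H(\mathbf a,\mathbf z,\delta),
\end{aligned}
\end{equation}
with $G,H$ smooth, $\rho(M)<1$, and
\begin{align*}
G_\ell(\mathbf a,0,0)&=\frac{a_\ell}{w_\ell^\top\psi_\ell}\big(\sigma_\ell\,\psi_\ell^\top A\psi_\ell-(K\mathbf a)_\ell\big),\\
K_{\ell m}&=\sum_{\{i,j\}\in\cE}\psi_\ell(i)\psi_\ell(j)\big(f_m(i)+f_m(j)\big).
\end{align*}

\emph{The minors of $K$.} The numbers $f_m(i)+f_m(j)$ sum to $\sum_id_if_m(i)=0$ over the edges. Use this to eliminate the last edge. With $\tau_p=p-\frac12$, the addition formulas for $\cosh$ give
\begin{align*}
K_{\ell m}&=(\cosh\kappa_m-1)\cosh\frac{\kappa_m}2\sum_{p=1}^qU_{\ell p}\cosh(\kappa_m\tau_p),\\
U_{\ell p}&=\cosh(2\kappa_\ell\tau_{q+1})-\cosh(2\kappa_\ell\tau_p).
\end{align*}
Every determinant $\det[\cosh(\xi_i\tau_j)]$ with increasing $\xi_i\ge0$ and increasing $\tau_j>0$ is positive. This follows from the power series of $\cosh$, the Cauchy--Binet formula and the positivity of generalized Vandermonde determinants~\cite{Karlin}.

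Given a minor of $U$, form such a determinant from the numbers $2\kappa_\ell$ and $\tau_p$ of its rows and columns, with an additional first row $\xi=0$ and last column $\tau_{q+1}$. Subtract the last column from the others and expand along the first row. The result is the given minor, which is therefore positive. By Cauchy--Binet, all minors of $K$ are positive.

\emph{Stability.} Take $D$ from the Fisher--Fuller theorem. Put $a^*_\ell=D_{\ell\ell}\,w_\ell^\top\psi_\ell>0$, and choose $\sigma_\ell$ so that $G(\mathbf a^*,0,0)=0$. Then $\partial_{\mathbf a}G(\mathbf a^*,0,0)=-DK$ has negative eigenvalues. The implicit function theorem, applied to $G=0$ and $\mathbf z=M\mathbf z+\delta H$, gives a fixed point of~\eqref{eq:slow} at distance $O(\delta)$ from $(\mathbf a^*,0)$. For small $\delta>0$, all its shares are positive.

In suitable norms, the diagonal blocks of its Jacobian have norms at most $1-\chi\delta$ and $1-\chi$, for some $\chi>0$ independent of $\delta$. The other two blocks are $O(\delta)$. The Jacobian is thus a contraction in the norm $\|\mathbf a\|+\sqrt\delta\,\|\mathbf z\|$ for small $\delta$.
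\end{proof}

\section{Numerical examples}\label{sec:examples}

The following instances are small enough to be computed exactly.

\subsection{Odd and Even Cycles}

Let $\cG$ be a cycle with $k=n$ and $\cS_\ell=\{\ell,\ell+1\}$. For $n=3$, take
\[
\mathbf r^1=\begin{bmatrix}10\\0\\0.1\end{bmatrix},\quad
\mathbf r^2=\begin{bmatrix}0.1\\10\\0\end{bmatrix},\quad
\mathbf r^3=\begin{bmatrix}0\\0.1\\10\end{bmatrix}.
\]
This is~\eqref{eq:biases} with $b=0.1$. Every interior trajectory converges to $\mathbf x^1=[\frac{10}{11}\;0\;\frac1{11}]^\top$ and its cyclic shifts, so three agents form three poles.

For $n=4$, every set of options still has at least as many receptive agents as members. A count of agents thus reveals no obstruction. However, $\nu(\cK)=3$, so a stable fixed point carries at most three options. Indeed, \eqref{eq:perron} reads $\lambda_\ell\lambda_{\ell+1}=\pi_\ell$ with $\pi_\ell=r^\ell_\ell r^{\ell+1}_\ell$, and the four equations force $\pi_1\pi_3=\pi_2\pi_4$. The two-agent tie $\alpha^1\alpha^2=\beta^1\beta^2$ of~\cite[Proposition~8]{BOCT} is the same condition for two options on one edge, that is, for a cycle of length two.

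\subsection{Two Bias Vectors and Three Options}

In Theorem~\ref{thm:path}, take $n=4$, $\cosh\kappa_1=2$ and $\cosh\kappa_2=3$. Then $\psi_1=[1\;2\;7\;26]^\top$ and $\psi_2=[1\;3\;17\;99]^\top$, and
\[
K=\begin{bmatrix}2052&8160\\19728&78720\end{bmatrix},\qquad\det K=552960>0 .
\]
Three options therefore coexist stably for suitable biases near $[\frac12\;\frac13\;1]^\top$, shared by the first three agents, and near $[\frac{26}7\;\frac{99}{17}\;1]^\top$ for the fourth. Option 1 survives although it is nobody's first choice.

\section{Conclusions}\label{sec:conclusions}

When every agent shares an option with a neighbor, the possible supports of stable fixed points of the multipolar model are exactly the covering sets that can be anchored. Each of them can be made the polarized outcome of all interior initial states, for an open set of biases. The tie found in~\cite{BOCT} for two agents is the smallest case of an obstruction caused by even cycles.

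Three questions remain open here. Our upper bounds say nothing about trajectories that do not converge, which might keep more options in circulation. The bias ratios in~\eqref{eq:biases} grow exponentially with the depth, and we do not know how many well-separated poles are possible with bounded ratios. Finally, we have determined the largest number of options that two bias vectors can sustain only on paths.

\end{document}
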